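\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}_f}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\inp}[2]{\langle #1, #2 \rangle}
\newcommand{\Mp}[1]{\mathcal{M}_+(#1)}
\DeclareMathOperator{\occ}{occ}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{\LARGE \bf A Short Proof of the Occupation Measure Peak Bound \\ for Time Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work simplifies the proof that the peak of a state function along trajectories of a Delay Differential Equation (DDE) is bounded by a Linear Program (LP) in occupation measures. The bound is due to Miller, Korda, Magron and Sznaier, who also showed that the LP has no duality gap and that its moment relaxations converge. All three statements are proved here. The bound follows from cutting one time interval in two ways. Duality and convergence follow from one explicit tuple of affine test functions, together with the Hahn--Banach theorem and Putinar's Positivstellensatz. No mass estimates, convergent subsequences or conic duality theorems are needed. An example shows that the bound can be strict under conditions that were conjectured to make it exact.
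\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper gives a short proof that occupation measures bound the largest value reached by a state function along a Delay Differential Equation (DDE). Fix a state set $X \subset \R^n$, a delay $\tau > 0$, a horizon $T$, and a class $\hs$ of initial histories. The peak estimation problem for $p : X \to \R$ is
\begin{subequations}
\label{eq:traj}
\begin{align}
P^* = & \sup_{s \in [0,T], \; x(\cdot)} p(x(s)) \\
& \dot{x}(t) = f(t, x(t), x(t-\tau)) \qquad \text{for almost all } t \in [0,s] \\
& x|_{[-\tau,0]} \in \hs, \qquad x(s) \in X,
\end{align}
\end{subequations}
where $s$ is the stopping time and $x$ is absolutely continuous on $[0,s]$.

Miller, Korda, Magron and Sznaier \cite{mkms} associate with \eqref{eq:traj} a Linear Program (LP) in measures with value $p^*$, a dual LP in functions with value $d^*$, and a sequence of Linear Matrix Inequality (LMI) relaxations with values $p^*_d$. They prove that
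\begin{equation}
\label{eq:chain}
P^* \;\leq\; p^* \;=\; d^* \;=\; \lim_{d \to \infty} p^*_d .
\end{equation}
The inequality is their main result \cite[Theorem 3.2]{mkms}. The equalities \cite[Theorems 3.3 and 4.3]{mkms} make the bound certifiable and computable, so they are proved here as well.

Occupation measure LPs were used for optimal control in \cite{lewis} and for optimal stopping in \cite{cho}. Peak bounds without delay are studied from the dual side in \cite{fantuzzi}. The work in \cite{mkms} proves the inequality in \eqref{eq:chain} with a change-of-variables lemma and two constructions, one for $s \leq T-\tau$ and one for $s > T-\tau$. For the equalities it bounds the masses of six measures, and then invokes a duality theorem from \cite{tacchithesis} and a convergence theorem from \cite{tacchi}. The argument of \cite{tacchi} passes through bounds on pseudo-moments, a closed-cone criterion at each relaxation order, weak-$*$ compactness, and Putinar's theorem \cite{putinar}.

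The tools used below are known. Strictly positive combinations of constraint functions appear in \cite{lasserre, deklerk}, and moving a dual solution inward before applying Putinar's theorem appears in \cite{schlosser, gm}. The closest argument is that of Gamertsfelder and Mourrain \cite{gm}, which quotes a conic duality theorem and obtains convergence rates when the dual optimum is attained. Proving duality directly from the Hahn--Banach theorem is classical; see \cite{edwards} for optimal transport.

This paper contributes:
\begin{itemize}
\item A proof of $P^* \leq p^*$ with no case distinction and no auxiliary lemma. The trajectory measures are those of \cite{mkms}, and the saving lies in their parametrization and verification.
\item A direct proof of both equalities, which is the larger saving. Applying Hahn--Banach to polynomial test functions alone closes the duality gap and also supplies the certificates needed for convergence. This replaces the mass bounds and both theorems quoted from \cite{tacchithesis, tacchi}.
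\item An example with $P^* < p^*$ that disproves \cite[Conjecture 3.1]{mkms}.
\end{itemize}

Section \ref{sec:prelim} fixes notation and states three textbook facts. Section \ref{sec:lp} proves the upper bound and strong duality. Section \ref{sec:moment} proves convergence of the LMIs. Section \ref{sec:example} gives the example, on which the proofs do not depend. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Write $C(K)$ for the continuous real functions on $K$, $\Mp{K}$ for the finite nonnegative Borel measures on $K$, and $\inp{h}{\mu} = \int h \, d\mu$. The unit mass at $x$ is $\delta_x$. Members of $C^1([0,T] \times X)$ are restrictions of $C^1$ functions on $\R^{1+n}$. With $x_0$ the current state and $x_1$ the delayed state, set
\[
\Lie v(t,x_0,x_1) = \partial_t v(t,x_0) + f(t,x_0,x_1) \cdot \nabla_x v(t,x_0).
\]

\subsection{Analysis and Measure Theory}

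The following facts are used only in Section \ref{sec:function}.
\begin{description}
\item[Hahn--Banach] \cite[Theorem 3.2]{rudinfa}. Let $N$ be a real-valued, subadditive, positively homogeneous function on a real vector space, and let $c$ be a vector. Some linear functional $\Lambda \leq N$ satisfies $\Lambda(c) = N(c)$.
\item[Riesz] \cite[Theorem 2.14]{rudinrca}. Let $K$ be a compact metric space. A linear functional on $C(K)$ that is nonnegative on nonnegative functions is integration against some $\mu \in \Mp{K}$.
\item[Weierstrass] \cite[Chapter II, \S 4]{courant}. On a compact subset of Euclidean space, polynomials uniformly approximate every continuous function, and every $C^1$ function together with its first derivatives.
\end{description}

\subsection{Occupation Measures}

Let $I$ be a bounded interval, possibly empty, and let $z : I \to K$ be a Borel curve. Its occupation measure $\occ_I z \in \Mp{K}$ is the image of Lebesgue measure under $z$, so that
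\[
\inp{h}{\occ_I z} = \int_I h(z(t)) \, dt .
\]

\section{Peak Measure Program}
\label{sec:lp}

This section states the two LPs of \cite{mkms} and proves $P^* \leq p^* = d^*$.

\subsection{Assumptions}

The hypotheses are those of \cite{mkms}:
\begin{enumerate}
\item[A1] $X$ is compact and $0 < \tau < T < \infty$.
\item[A2] $f : [0,T] \times X^2 \to \R^n$ is Lipschitz.
\item[A3] A trajectory with history in $\hs$ that leaves $X$ does not return to $X$.
\item[A4] $p \in C(X)$.
\item[A5] $\hs$ consists of the piecewise continuous functions on $[-\tau,0]$ whose graphs lie in a given set $H_0 \subseteq [-\tau,0] \times X$.
\end{enumerate}
The initial state $x(0)$ lies in $X_0$, the time-zero slice of $H_0$.

\begin{rmk}
The condition $x(s) \in X$ in \eqref{eq:traj} is implicit in \cite{mkms}, where trajectories are followed only while they are in $X$. It cannot be dropped. For $\dot{x} = 1$ with zero history, $X = [0,1]$, $T = 2$ and $p(x) = x$, the trajectory reaches $2$, whereas $p^* \leq \max_X p = 1$.
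\end{rmk}

\subsection{Measure-Valued Solution}

A Measure-Valued (MV) solution is a tuple of six measures
\begin{equation}
\label{eq:supports}
\begin{aligned}
\mu_h &\in \Mp{H_0}, & \bmu_0 &\in \Mp{[0,T-\tau] \times X^2}, \\
\mu_0 &\in \Mp{X_0}, & \bmu_1 &\in \Mp{[T-\tau,T] \times X^2}, \\
\mu_p &\in \Mp{[0,T] \times X}, \qquad & \nu &\in \Mp{[0,T] \times X},
\end{aligned}
\end{equation}
such that for all $\xi \in C([-\tau,0])$, $v \in C^1([0,T] \times X)$ and $\phi \in C([0,T] \times X)$,
\begin{subequations}
\label{eq:mv}
\begin{gather}
\inp{1}{\mu_0} = 1, \qquad \inp{\xi(t)}{\mu_h} = \textstyle\int_{-\tau}^0 \xi(t) \, dt, \label{eq:hist} \\
\inp{v}{\mu_p} = \inp{v(0,x)}{\mu_0} + \inp{\Lie v}{\bmu_0 + \bmu_1}, \label{eq:liou} \\
\inp{\phi(t,x_1)}{\bmu_0 + \bmu_1} + \inp{\phi}{\nu} = \inp{\phi(t+\tau,x)}{\mu_h} + \inp{\phi(t+\tau,x_0)}{\bmu_0}. \label{eq:cons}
\end{gather}
\end{subequations}
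These are the History-Validity, Liouville and Consistency constraints of \cite{mkms}, written against test functions.

\subsection{Measure Program}

The measure LP \cite[(17)]{mkms} is
\begin{equation}
\label{eq:meas}
p^* = \sup \, \inp{p}{\mu_p} \quad \text{over all MV-solutions.}
\end{equation}

\begin{thm}
\label{thm:bound}
If A1--A5 hold, then $P^* \leq p^*$.
\end{thm}

\begin{proof}
Let $(s,x)$ be feasible for \eqref{eq:traj}. By A3, $x$ stays in $X$ up to time $s$. Put $r = \min(s+\tau, T)$ and $z(t) = (t, x(t), x(t-\tau))$, and define
\begin{equation}
\label{eq:witness}
\begin{aligned}
\mu_h &= \occ_{[-\tau,0]} (t,x(t)), \quad & \mu_0 &= \delta_{x(0)}, & \mu_p &= \delta_{(s,x(s))}, \\
\bmu_0 &= \occ_{[0,r-\tau]} z, & \bmu_1 &= \occ_{(r-\tau,s]} z, \quad & \nu &= \occ_{[s,r]} (t,x(t-\tau)).
\end{aligned}
\end{equation}
Since $r-\tau = \min(s,T-\tau)$, these formulas never evaluate $x$ after time $s$, and the supports are as in \eqref{eq:supports}. Constraint \eqref{eq:hist} holds by definition. Constraint \eqref{eq:liou} is the fundamental theorem of calculus for $t \mapsto v(t,x(t))$ on $[0,s]$. With $F(t) = \phi(t,x(t-\tau))$, so that $\phi(t+\tau,x(t)) = F(t+\tau)$, constraint \eqref{eq:cons} reads term by term
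\[
\int_0^s F + \int_s^r F \;=\; \int_0^\tau F + \int_\tau^r F ,
\]
and both sides equal $\int_0^r F$. Hence \eqref{eq:witness} is an MV-solution, and its objective value is $p(x(s))$.
\end{proof}

\subsection{Function Program}
\label{sec:function}

As in the duality proof of \cite[Appendix B]{mkms}, the sets $H_0$ and $X_0$ are compact from now on. Let $K$ be the disjoint union of the six sets in \eqref{eq:supports}. It is a compact metrizable space, and a tuple \eqref{eq:supports} is a single measure $\mu \in \Mp{K}$.

A \emph{test tuple} is $\ell = (\gamma, \xi, v, \phi)$, with $\gamma \in \R$ and $\xi, v, \phi$ as in \eqref{eq:mv}. Its cost is $b(\ell) = \gamma + \int_{-\tau}^0 \xi(t) \, dt$. The table below defines $c \in C(K)$ and $\A\ell \in C(K)$ on each piece of $K$. Its last column evaluates $\A$ at
\[
\ell_0 = (T+2, \; 2, \; T+1-t, \; -1).
\]
\[
\begin{array}{c|c|l|c}
\text{Piece} & c & \A\ell & \A\ell_0 \\ \hline
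\mu_h & 0 & \xi(t) + \phi(t+\tau,x) & 1 \\
\mu_0 & 0 & \gamma - v(0,x) & 1 \\
\mu_p & p(x) & v(t,x) & T+1-t \\
\bmu_0 & 0 & -\Lie v - \phi(t,x_1) + \phi(t+\tau,x_0) & 1 \\
\bmu_1 & 0 & -\Lie v - \phi(t,x_1) & 2 \\
\nu & 0 & -\phi(t,x) & 1
\end{array}
\]
Thus $\A\ell_0 \geq 1$ on $K$.

Taking one entry of $\ell$ at a time shows that \eqref{eq:mv} is equivalent to
\begin{equation}
\label{eq:feas}
\inp{\A\ell}{\mu} = b(\ell) \quad \text{for all test tuples } \ell .
\end{equation}
The objective of \eqref{eq:meas} is $\inp{c}{\mu}$, and the function LP \cite[(18)]{mkms} is
\begin{equation}
\label{eq:dual}
d^* = \inf \{ b(\ell) : \A\ell \geq c \text{ on } K \}.
\end{equation}

\begin{thm}
\label{thm:dual}
If A1--A5 hold and $H_0, X_0$ are compact, then $p^* = d^*$. The value of \eqref{eq:dual} does not change when $\ell$ is required to be polynomial.
\end{thm}

\begin{proof}
For $h \in C(K)$ let
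\[
N(h) = \inf \{ b(\ell) : \ell \text{ polynomial}, \ \A\ell \geq h \text{ on } K \}.
\]
Feasible $\mu$ and $\ell$ satisfy $\inp{c}{\mu} \leq \inp{\A\ell}{\mu} = b(\ell)$, so $p^* \leq d^* \leq N(c)$. It remains to show $N(c) \leq p^*$, and for this we may assume $N(c) > -\infty$.

The tuple $\|h\|_\infty \ell_0$ shows that $N(h) < +\infty$. Since $\A$ and $b$ are linear, $N$ is subadditive and positively homogeneous. It is real-valued because $N(c) \leq N(h) + N(c-h)$. Hahn--Banach gives a linear $\Lambda \leq N$ with $\Lambda(c) = N(c)$.

If $h \leq 0$, then $\ell = 0$ shows that $\Lambda(h) \leq N(h) \leq 0$. By Riesz, $\Lambda$ is integration against some $\mu \in \Mp{K}$. For polynomial $\ell$ we have $\inp{\A\ell}{\mu} \leq N(\A\ell) \leq b(\ell)$, and the same inequality for $-\ell$ gives equality. Since $f$ is bounded, Weierstrass extends this equality to all test tuples. So $\mu$ satisfies \eqref{eq:feas}, and $p^* \geq \inp{c}{\mu} = N(c)$.
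\end{proof}

\section{Peak Moment Program}
\label{sec:moment}

This section uses the polynomial tuples of Theorem \ref{thm:dual} to prove convergence of the moment-Sum of Squares (SOS) hierarchy.

\subsection{Review of Moment-SOS Hierarchy}

Let $S = \{ y : g_1(y) \geq 0, \ldots, g_m(y) \geq 0 \}$ for polynomials $g_k$, and put $g_0 = 1$. The \emph{quadratic module} of this description consists of the finite sums of terms $g_k q^2$ with $q$ a polynomial. The description is \emph{Archimedean} if the module contains $R - \|y\|_2^2$ for some $R$.

\begin{thm}[Putinar \cite{putinar}]
\label{thm:putinar}
For an Archimedean description, every polynomial that is strictly positive on $S$ lies in the quadratic module.
\end{thm}

A \emph{pseudo-moment functional of order $d$} on $S$ is a linear functional on polynomials of degree at most $2d$ that is nonnegative on every $g_k q^2$ of degree at most $2d$. This is the usual condition that the order-$d$ moment and localizing matrices be positive semidefinite.

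\subsection{Moment Program}

The LMIs of \cite{mkms} require two more hypotheses:
\begin{enumerate}
\item[A6] $H_0$, $X_0$ and $X$ are given by Archimedean descriptions.
\item[A7] $f$ and $p$ are polynomial.
\end{enumerate}
A time interval $[t_0,t_1]$ is described by $(t-t_0)(t_1-t) \geq 0$. This description is Archimedean\footnote{The linear constraints $g_1 = t-t_0 \geq 0$ and $g_2 = t_1-t \geq 0$ serve equally well, because $(t_1-t_0) g_1 g_2 = g_1 g_2^2 + g_2 g_1^2$.} because
\[
t_0^2 + t_1^2 - t^2 = 2(t-t_0)(t_1-t) + (t-t_0-t_1)^2 .
\]
Adding the certificates of the factors shows that all six pieces of $K$ are Archimedean.

Let $2d \geq \deg p$ and $\tilde{d} = d + \lfloor \deg f / 2 \rfloor$. Consider tuples $L$ with one pseudo-moment functional on each piece of $K$, of order $d$ on the pieces of $\mu_0$ and $\mu_p$, and of order $\tilde{d}$ on the other four. Such an $L$ acts on a tuple of six polynomials by adding the six values.

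\begin{prob}
The order-$d$ relaxation is
\begin{equation}
\label{eq:lmi}
p^*_d = \sup_L \{ L(c) : L(\A\ell) = b(\ell) \text{ for all polynomial } \ell \text{ of degree at most } 2d \}.
\end{equation}
\end{prob}

The constraint is well defined because $\deg \Lie v \leq 2d - 1 + \deg f \leq 2\tilde{d}$. Writing it out on monomials gives the LMI \cite[(21)]{mkms}.

\begin{thm}
\label{thm:conv}
If A1--A7 hold, then $p^*_d \geq p^*$ for every order $d$, and $\lim_{d \to \infty} p^*_d = p^*$.
\end{thm}

\begin{proof}
Integration against an MV-solution is feasible for \eqref{eq:lmi}, so $p^*_d \geq p^*$.

Take a polynomial $\ell$ with $\A\ell \geq c$, take $\varepsilon > 0$, and put $\ell' = \ell + \varepsilon \ell_0$. Then $\A\ell' - c \geq \varepsilon$ on $K$. By Theorem \ref{thm:putinar}, each of the six polynomials forming $\A\ell' - c$ is a finite sum of terms $g_k q^2$. Once $2d$ exceeds the degrees of $\ell'$ and of these terms, every feasible $L$ satisfies
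\[
L(c) \leq L(\A\ell') = b(\ell) + \varepsilon \, b(\ell_0).
\]
Since $\varepsilon$ is arbitrary, $\limsup_d p^*_d \leq b(\ell)$. The infimum of $b(\ell)$ over such $\ell$ is $p^*$ by Theorem \ref{thm:dual}.
\end{proof}

This completes the proof of \eqref{eq:chain}.

\section{Example}
\label{sec:example}

Conjecture 3.1 of \cite{mkms} asserts that $P^* = p^*$ under A1--A5 whenever every set $f(t,x_0,X)$ is convex. The following system shows that Theorem \ref{thm:bound} cannot be strengthened in this way. Let $x = (a,y)$, $X = [-1,1]^2$, $\tau = 1$, $T = 2$ and $p(x) = y$, with dynamics
\[
\dot{a}(t) = 0, \qquad \dot{y}(t) = (1-t) \, a(t) \, a(t-1).
\]
Take $X_0 = [-1,1] \times \{0\}$ and $H_0 = [-1,0] \times X_0$. The dynamics are linear in the delayed state, so $f(t,x_0,X)$ is convex.

On $[0,1]$ we have $|\dot{y}| \leq 1-t$, so $|y| \leq 1/2$. On $[1,2]$ we have $\dot{y} = (1-t)a(0)^2$, so $y$ is nonincreasing and falls by at most $1/2$. All trajectories therefore stay in $X$, and A1--A5 hold. The constant history $(1,0)$ gives $y(1) = 1/2$, so $P^* = 1/2$.

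The LP allows two curves to exchange their delayed states. Define
\[
x^\pm(t) = \Big( \pm 1, \ \int_0^{\max(t,0)} |1-u| \, du \Big), \qquad
w^\pm(t) = \begin{cases} x^\pm(t-1), & 0 \leq t \leq 1, \\ x^\mp(t-1), & 1 < t \leq 2. \end{cases}
\]
The curves $x^\pm$ have histories in $\hs$, stay in $X$, and satisfy $\dot{x}^\pm = f(t, x^\pm, w^\pm)$ on $(0,2)$. For each sign, form the measures \eqref{eq:witness} with $s = r = 2$ and with $w^\pm(t)$ in place of the delayed state. Both tuples satisfy \eqref{eq:hist} and \eqref{eq:liou}. Their average also satisfies \eqref{eq:cons}, because
\[
\phi(t,w^+(t)) + \phi(t,w^-(t)) = \phi(t,x^+(t-1)) + \phi(t,x^-(t-1)).
\]
Its objective value is $\int_0^2 |1-u| \, du = 1 = \max_X p$. Hence $p^* = 1 > 1/2 = P^*$.

\section{Conclusion}
\label{sec:conclusion}

The peak bound of \cite{mkms} reduces to the fundamental theorem of calculus and to cutting the interval $[0,\min(s+\tau,T)]$ once at the stopping time and once at the delay. Strong duality and convergence both rest on the inequality $\A\ell_0 \geq 1$. The bound can be strict because the Consistency constraint fixes the distribution of the delayed state without recording which trajectory it came from. Finding useful conditions under which the bound is exact is left for future work.

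\end{document}
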